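# Last-iterate convergence rate of inexact proximal point methods with relative error criteria for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact proximal point framework of Monteiro and Svaiter for a closed convex function that has a minimizer. Its $k$-th iteration produces an $\varepsilon_k$-subgradient $v_k$, where $\varepsilon_k$ is controlled by a relative tolerance $\sigma$. For constant stepsizes and $\sigma<1$, the rates $\mathcal O(1/k)$ for $\|v_i\|$ and $\mathcal O(1/k^2)$ for $\varepsilon_i$ were known for the best index $i\le k$. We prove them for the last index $i=k$, with smaller constants, and extend them to every $\sigma<2$. Our constant for $\|v_k\|$ is asymptotically optimal if $1\le\sigma<2$, and within a factor $9/8$ of optimal if $\sigma<1$. For $0<\sigma\le 1$, we characterize the stepsize sequences whose worst-case last residual is $\mathcal O(1/(\lambda_1+\dots+\lambda_k))$. We also sharpen the bound on function values for $\sigma\le1$, and apply the residual bound to forward-backward splitting with backtracking.

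## 1 Introduction

This paper concerns the inexact proximal point framework for convex optimization (IPP-CO) of Monteiro and Svaiter [6], a special case of the hybrid proximal extragradient method [7, 8]. Its iterations have the form $x_k=x_{k-1}-\lambda_kv_k$, where $v_k\in\partial_{\varepsilon_k}f(x_k)$ and $2\varepsilon_k\le\sigma\lambda_k\|v_k\|^2$. Let $d_0$ be the distance from $x_0$ to the solution set and let $\Lambda_k=\lambda_1+\dots+\lambda_k$. The main result of [6], its Theorem 2.5, shows for $\sigma<1$ that
$$
f(x_k)-f^*\le\frac{d_0^2}{2\Lambda_k},\qquad \min_{i\le k}\|v_i\|^2\le\frac{d_0^2}{(1-\sigma)\sum_{j\le k}\lambda_j\Lambda_j}.
$$
With a constant stepsize $\lambda$, the best residual is therefore at most $\sqrt{2/(1-\sigma)}\,d_0/(\lambda k)$. For the last residual, the first bound and the descent inequality give only $\|v_k\|=\mathcal O(1/\sqrt k)$. We know of no better published last-iterate estimate for the framework.

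More is known in special cases. For the exact method ($\sigma=0$), Taylor, Hendrickx and Glineur [9, Theorem 4.1] prove the tight bound $f(x_k)-f^*\le d_0^2/(4\Lambda_k)$. The exact method also satisfies the tight bound $\|v_k\|\le d_0/\Lambda_k$; see Güler [4] and Gu and Yang [3]. Tight bounds for gradient and forward-backward methods with fixed stepsizes are given by Teboulle and Vaisbourd [10]. In these settings the residual norms are nonincreasing, a property that the framework loses for every $\sigma>0$. Barré, Taylor and Bach [2] show how to compute worst-case bounds for inexact proximal methods, for a given number of iterations, by semidefinite programming.

We prove that the last residual nevertheless has the same rate as the best one. For a constant stepsize and $\sigma\le1$, we obtain
$$
\|v_k\|\le\frac{(1+\sigma)\,d_0}{\lambda k},\qquad f(x_k)-f^*\le\frac{d_0^2}{\lambda\,(4k-2\sigma\sum_{j\le k}1/j)}.
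$$
The first estimate is smaller than the best-iterate bound of [6] for every $\sigma<1$. Both follow from a theorem for arbitrary stepsizes, which reduces to the two tight bounds for the exact method when $\sigma=0$. For constant stepsizes, the $\mathcal O(1/k)$ residual rate extends to $\sigma<2$, and we find its exact asymptotic constant for $1\le\sigma<2$. For $0<\sigma\le1$, we show that the worst-case last residual is $\mathcal O(d_0/\Lambda_k)$ if and only if
$$
\sup_{k}\ \sum_{j=1}^{k-1}\Big(\frac{\lambda_j}{\lambda_{j+1}+\dots+\lambda_k}\Big)^2<\infty. \tag{1}
$$

The residual analysis runs backward from $x_k$ and evaluates at each $x_j$ the affine minorants produced by all later iterations. It also compares every iterate with the last one, as Kim and Fessler [5] do for smooth problems. The function-value estimate uses the moving reference point technique of Zamani and Glineur [11]. Our worst-case functions, like theirs, are polyhedral and use one new coordinate per step.

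Subsection 1.1 fixes the notation. Section 2 recalls the framework and proves the upper bounds. Section 3 proves the lower bounds and the characterization (1). Section 4 treats forward-backward splitting with backtracking, and Section 5 discusses what remains open.

### 1.1 Notation

We write $\mathcal X$ for a finite dimensional real inner product space and $\mathbb N$ for the positive integers. For a proper convex function $f:\mathcal X\to(-\infty,\infty]$ and $\varepsilon\ge0$, let
$$
\partial_\varepsilon f(x)=\{v: f(z)\ge f(x)+\langle v,z-x\rangle-\varepsilon\ \ \forall z\in\mathcal X\},
$$
and $\partial f=\partial_0f$. This set is empty if $f(x)=\infty$. Empty sums equal $0$ and empty products equal $1$.

## 2 Last-iterate analysis of the framework

This section states the framework and bounds its last iterate. The problem is
$$
f^*=\inf\{f(x):x\in\mathcal X\}, \tag{2}
$$
under the following assumptions:

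O.1) $f:\mathcal X\to(-\infty,\infty]$ is proper, closed and convex;

O.2) the set $X^*$ of minimizers of $f$ is nonempty.

The framework is that of [6], except that we allow $\sigma<2$ instead of $\sigma<1$.

**IPP-CO Framework:**

0) Take $x_0\in\mathcal X$ and $0\le\sigma<2$, and put $k=1$;

1) select $\lambda_k>0$, $x_k\in\mathcal X$ and $\varepsilon_k\ge0$ satisfying
$$
v_k:=\frac{x_{k-1}-x_k}{\lambda_k}\in\partial_{\varepsilon_k}f(x_k),\qquad 2\lambda_k\varepsilon_k\le\sigma\|x_k-x_{k-1}\|^2; \tag{3}
$$

2) increase $k$ by one and return to step 1.

**end**

We keep the notation $d_0$ and $\Lambda_k$, with $\Lambda_0=0$. Note that $f(x_j)$ is finite for $j\ge1$, whereas $f(x_0)$ may be infinite. Define
$$
\tau=\frac\sigma2,\qquad \rho=\frac{\sigma}{2-\sigma},\qquad 
a=\begin{cases}\sigma(3-\sigma)/2,&\sigma\le1,\\ \rho,&\sigma\ge1.\end{cases} \tag{4}
$$
Then $1+\rho=1/(1-\tau)$ and $\rho-1=(\sigma-1)/(1-\tau)$. If $\sigma\le1$, then also $1-a=(1-\sigma)(1-\tau)$ and $\sigma\le a\le1$. The inequality in (3) reads $\varepsilon_k\le\tau\lambda_k\|v_k\|^2$.

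The main result, Theorem 2.6, requires several preliminary estimates. Inequalities (5)–(7) below are Lemmas 2.1 and 2.2 of [6].

**Lemma 2.1.** *For $j\in\mathbb N$, the affine function*
$$
\begin{aligned}
\ell_j(z)&:=f(x_j)+\langle v_j,z-x_j\rangle-\tau\lambda_j\|v_j\|^2\\
&\phantom{:}=f(x_j)+\langle v_j,z-x_{j-1}\rangle+(1-\tau)\lambda_j\|v_j\|^2
\end{aligned} \tag{5}
$$
*satisfies $\ell_j\le f$. Moreover, for every $x^*\in X^*$,*
$$
f(x_{j-1})-f(x_j)\ge(1-\tau)\lambda_j\|v_j\|^2, \tag{6}
$$
$$
\|x_{j-1}-x^*\|^2\ge\|x_j-x^*\|^2+2\lambda_j(f(x_j)-f^*)+(1-\sigma)\lambda_j^2\|v_j\|^2, \tag{7}
$$
$$
\|x_{j-1}-x^*\|\ge(1-\tau)\lambda_j\|v_j\|. \tag{8}
$$

*Proof.* Condition (3) gives $\ell_j\le f$, and evaluation at $x_{j-1}$ gives (6). To get (7), expand $\|x_j-x^*+\lambda_jv_j\|^2$ and use $\ell_j(x^*)\le f^*$. Finally, $\ell_j(x^*)\le f(x_j)$ yields $(1-\tau)\lambda_j\|v_j\|^2\le\langle v_j,x_{j-1}-x^*\rangle$, which implies (8). □

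Now fix $k\in\mathbb N$. For $0\le j\le k$, define
$$
S_j=\Lambda_k-\Lambda_j,\qquad F_j=f(x_j)-f(x_k),\qquad G_j=\sum_{i=j+1}^k\lambda_i\big(f(x_j)-\ell_i(x_j)\big).
$$
These quantities are nonnegative by Lemma 2.1. The inequality $\ell_j(x_k)\le f(x_k)$ becomes
$$
F_j\le\langle v_j,x_j-x_k\rangle+\tau\lambda_j\|v_j\|^2,\qquad 1\le j\le k. \tag{9}
$$

**Lemma 2.2.** *If $\sigma\le1$ and $1\le j<k$, then*
$$
\lambda_jF_j+(1-\sigma)\lambda_j^2\|v_j\|^2\ge\frac{S_{j-1}\lambda_jF_j}{S_j+a\lambda_j}.
$$

*Proof.* Since $x_j-x_k=\sum_{i=j+1}^k\lambda_iv_i$, the Cauchy–Schwarz inequality and (6) give
$$
\|x_j-x_k\|^2\le S_j\sum_{i=j+1}^k\lambda_i\|v_i\|^2\le\frac{S_jF_j}{1-\tau}.
$$
Hence $2\langle v_j,x_j-x_k\rangle\le F_j+S_j\|v_j\|^2/(1-\tau)$. Inserting this in (9), we obtain
$$
(1-\tau)F_j\le\big(S_j+\sigma(1-\tau)\lambda_j\big)\|v_j\|^2\le(S_j+a\lambda_j)\|v_j\|^2.
$$
Thus $(1-\sigma)\|v_j\|^2\ge(1-a)F_j/(S_j+a\lambda_j)$. The claim follows because $S_j+a\lambda_j+(1-a)\lambda_j=S_{j-1}$. □

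**Lemma 2.3.** *If $1\le j<k$ and $f(x_{j-1})<\infty$, then*
$$
G_{j-1}-G_j\le S_{j-1}(F_{j-1}-F_j)-\lambda_jF_j-(1-\sigma)\lambda_j^2\|v_j\|^2 .
$$

*Proof.* The term with $i=j$ in $G_{j-1}$ equals $\lambda_j(F_{j-1}-F_j)-(1-\tau)\lambda_j^2\|v_j\|^2$. For $i>j$, the $i$-th term of $G_{j-1}$ minus that of $G_j$ equals $\lambda_i(F_{j-1}-F_j)-\lambda_i\lambda_j\langle v_i,v_j\rangle$. Summing these expressions gives
$$
G_{j-1}-G_j=S_{j-1}(F_{j-1}-F_j)-\lambda_j\langle v_j,x_j-x_k\rangle-(1-\tau)\lambda_j^2\|v_j\|^2 .
$$
Now apply (9). □

The next result replaces monotonicity of the residual norms. It shows that a large final residual forces a large total decrease of $f$ over the preceding iterations.

**Proposition 2.4.** *Let $D_j\ge S_j+a\lambda_j$ for $1\le j<k$. If $\sigma>1$, assume also that $D_1\ge\dots\ge D_{k-1}$. Then*
$$
F_j\ge\phi_j:=(1-\tau)\lambda_k\|v_k\|^2\prod_{i=j+1}^{k-1}\Big(1+\frac{\lambda_i}{D_i}\Big),\qquad 0\le j<k. \tag{10}
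$$

*Proof.* If $f(x_0)=\infty$, the case $j=0$ is trivial and we omit it from the argument. Put $M_k=\lambda_k$. For $1\le j<k$, put $M_j=S_{j-1}$ if $\sigma\le1$, and $M_j=D_j$ if $\sigma>1$. In both cases, $M_1\ge\dots\ge M_k>0$. We claim that
$$
G_{j-1}-G_j\le M_j\Big[F_{j-1}-\Big(1+\frac{\lambda_j}{D_j}\Big)F_j\Big],\qquad 1\le j<k. \tag{11}
$$
For $\sigma\le1$, this follows from Lemmas 2.2 and 2.3 and $F_j\ge0$. For $\sigma>1$, inequality (6) gives
$$
(\sigma-1)\lambda_j^2\|v_j\|^2\le(\rho-1)\lambda_j(F_{j-1}-F_j). \tag{12}
$$
Lemma 2.3 then bounds $G_{j-1}-G_j$ by $(S_j+\rho\lambda_j)(F_{j-1}-F_j)-\lambda_jF_j$. This implies (11), since $F_{j-1}\ge F_j$.

We now show by downward induction that $F_j\ge\phi_j+G_j/M_{j+1}$, which proves (10). For $j=k-1$, equality holds by (5). If the inequality holds for some $j\ge1$, then (11) yields
$$
\begin{aligned}
F_{j-1}&\ge\Big(1+\frac{\lambda_j}{D_j}\Big)F_j+\frac{G_{j-1}-G_j}{M_j}\\
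&\ge\phi_{j-1}+\frac{G_{j-1}}{M_j}+\Big(\frac1{M_{j+1}}-\frac1{M_j}\Big)G_j .
\end{aligned}
$$
The last term is nonnegative, so the induction is complete. □

For function values we use the following lemma, proved in the appendix.

**Lemma 2.5.** *Let $\sigma\le1$ and $T_j=2S_j-\sigma\sum_{i=j+1}^k\lambda_i^2/S_{i-1}$. For $0\le j<k$, we have $T_j\ge(2-\sigma)S_j$ and*
$$
f(x_k)\le f(z)+\frac{\|x_j-z\|^2}{2T_j},\qquad\forall z\in\mathcal X .
$$

The stepsizes enter the residual bounds through
$$
\Gamma_k(\alpha):=\lambda_k\prod_{j=1}^{k-1}\Big(1+\frac{\lambda_j}{\Lambda_k-\Lambda_j+\alpha\lambda_j}\Big),\qquad\alpha\ge0. \tag{13}
$$
The product telescopes when $\alpha=0$, so $\lambda_k\le\Gamma_k(\alpha)\le\Gamma_k(0)=\Lambda_k$.

**Theorem 2.6.** *Assume O.1 and O.2, let $0\le\sigma\le1$, and let the stepsizes be arbitrary. For every $k\in\mathbb N$:*

*a) the function value satisfies*
$$
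f(x_k)-f^*\le\frac{d_0^2}{4\Lambda_k-2\sigma\sum_{j=1}^k\lambda_j^2/(\Lambda_k-\Lambda_{j-1})}\le\frac{d_0^2}{(4-2\sigma)\Lambda_k};
$$

*b) $v_k\in\partial_{\varepsilon_k}f(x_k)$ with $\varepsilon_k\le\tau\lambda_k\|v_k\|^2$, and*
$$
\|v_k\|^2\le\frac{f(x_0)-f(x_k)}{(1-\tau)\Gamma_k(a)},\qquad 
\|v_k\|^2\le\frac{d_0^2}{(1-\tau)\big(\Lambda_k\Gamma_k(a)-\tau\lambda_k^2\big)}. \tag{14}
$$

*Proof.* Let $x^*$ be the projection of $x_0$ onto $X^*$. Statement a) is Lemma 2.5 with $j=0$ and $z=x^*$.

For b), only (14) needs proof. Apply Proposition 2.4 with $D_j=S_j+a\lambda_j$. Since $\phi_0=(1-\tau)\Gamma_k(a)\|v_k\|^2$, the first bound follows. For $1\le j<k$, combine (7), the inequality $f(x_j)-f^*\ge F_j$, Lemma 2.2 and (10) to get
$$
\|x_{j-1}-x^*\|^2-\|x_j-x^*\|^2\ge\lambda_j\Big(1+\frac{S_{j-1}}{D_j}\Big)\phi_j=S_{j-1}\phi_{j-1}-S_j\phi_j .
$$
Summing over these $j$ and using (8) with $j=k$, we conclude that
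$$
\begin{aligned}
d_0^2&\ge(1-\tau)^2\lambda_k^2\|v_k\|^2+\Lambda_k\phi_0-\lambda_k\phi_{k-1}\\
&=(1-\tau)\big(\Lambda_k\Gamma_k(a)-\tau\lambda_k^2\big)\|v_k\|^2. \qquad\square
\end{aligned}
$$

The next estimate involves no product and covers every $\sigma<2$.

**Theorem 2.7.** *Assume O.1 and O.2, and let $0\le\sigma<2$, $k\in\mathbb N$ and $\bar\lambda\ge\max_{j\le k}\lambda_j$. Put $R=d_0$ if $\sigma\le1$, and $R=\rho(\bar\lambda/\lambda_1)^{1/2}d_0$ if $\sigma>1$. Then*
$$
\|v_k\|^2\le\frac{\lambda_k+a\bar\lambda}{(1-\tau)\lambda_k}\,\frac{R^2}{\Lambda_k^2},\qquad 
\varepsilon_k\le\rho\,(\lambda_k+a\bar\lambda)\frac{R^2}{\Lambda_k^2}.
$$

*Proof.* The second bound follows from the first and (3). To prove the first, we use the telescoping identity
$$
\prod_{i=j+1}^{k-1}\Big(1+\frac{\lambda_i}{S_i+a\bar\lambda}\Big)=\frac{S_j+a\bar\lambda}{\lambda_k+a\bar\lambda},\qquad 0\le j<k. \tag{15}
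$$

Suppose that $\sigma\le1$. By (15), $\Gamma_k(a)\ge\lambda_k(\Lambda_k+a\bar\lambda)/(\lambda_k+a\bar\lambda)$. Since $\tau(1+a)\le\sigma\le a$, we also have $\tau\lambda_k(\lambda_k+a\bar\lambda)\le a\bar\lambda\Lambda_k$. Therefore
$$
\Lambda_k\Gamma_k(a)-\tau\lambda_k^2\ge\frac{\lambda_k\Lambda_k^2}{\lambda_k+a\bar\lambda},
$$
and (14) gives the result.

Suppose now that $\sigma>1$, so that $a=\rho>1$. Let $x^*$ be the projection of $x_0$ onto $X^*$ and put $\Delta_j=f(x_j)-f^*$. We first show that
$$
\|x_{k-1}-x^*\|^2+2\sum_{j=1}^{k-1}\lambda_j\Delta_j\le R^2. \tag{16}
$$
This is clear for $k=1$. For $k\ge2$, put $V_j=\|x_j-x^*\|^2+(\rho-1)\bar\lambda\Delta_j$. By (7) and (12),
$$
V_j+2\lambda_j\Delta_j\le V_{j-1},\qquad 2\le j<k.
$$
For the first step, the inequality $\ell_1(x^*)\le f^*$, the second expression in (5), and (8) give
$$
\|x_1-x^*\|^2+(1+\rho)\lambda_1\Delta_1\le d_0^2+(\rho-1)\lambda_1\langle v_1,x_0-x^*\rangle\le\rho^2d_0^2 .
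$$
Multiplying by $\bar\lambda/\lambda_1\ge1$ shows that $V_1+2\lambda_1\Delta_1\le R^2$. Summation now proves (16).

Put $g=(1-\tau)\lambda_k\|v_k\|^2/(\lambda_k+\rho\bar\lambda)$. Proposition 2.4 with $D_j=S_j+\rho\bar\lambda$, together with (15), gives $\Delta_j\ge g(S_j+\rho\bar\lambda)\ge gS_{j-1}$ for $1\le j<k$. Hence $2\lambda_j\Delta_j\ge g(S_{j-1}^2-S_j^2)$. Moreover, by (8),
$$
\|x_{k-1}-x^*\|^2\ge(1-\tau)\lambda_k(\lambda_k+\rho\bar\lambda)g\ge\lambda_k^2g .
$$
Substituting these estimates in (16) yields $g\Lambda_k^2\le R^2$, as required. □

Taking $\bar\lambda=\lambda$ in Theorem 2.7 gives the rate for constant stepsizes.

**Corollary 2.8.** *Let $0\le\sigma<2$ and $\lambda_k=\lambda$ for all $k$. Then, for every $k\in\mathbb N$,*
$$
\|v_k\|\le C(\sigma)\frac{d_0}{\lambda k},\qquad\varepsilon_k\le\frac{\sigma C(\sigma)^2d_0^2}{2\lambda k^2},
$$
*where*
$$
C(\sigma):=\begin{cases}\sqrt{\dfrac{2+3\sigma-\sigma^2}{2-\sigma}},&\sigma\le1,\\[3mm] \dfrac{2\sigma}{(2-\sigma)^2},&\sigma\ge1.\end{cases}
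$$

For $\sigma\le1$, we have $C(\sigma)\le1+\sigma$, because $(1+\sigma)^2(2-\sigma)=2+3\sigma-\sigma^3$. Also, $(1+\sigma)^2(1-\sigma)\le32/27<2$. Thus the last iterate always satisfies the two bounds that Corollary 2.6(b) of [6] guarantees for some earlier or current iterate, and our constants stay bounded as $\sigma\uparrow1$.

## 3 Sharpness of the bounds

This section constructs bad instances for arbitrary stepsizes. Given $\sigma$ and $\lambda_1,\dots,\lambda_k$, let $W_k$ be the supremum of $\|v_k\|/d_0$. It is taken over all spaces $\mathcal X$, all functions satisfying O.1 and O.2, and all runs of the framework with these parameters and $d_0>0$. In particular, the instance may depend on $k$.

**Theorem 3.1.** *Let $0\le\sigma<2$ and $\lambda_1,\dots,\lambda_k>0$. There exist a polyhedral convex function $f$ on $\mathbb R^{k+1}$ with $f(0)=f^*=0$, and $k$ iterations of the framework with these stepsizes, such that*
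$$
\|v_k\|^2=1+\rho,\qquad f(x_k)=0,\qquad f(x_0)=\Gamma_k(\rho),\qquad\|x_0\|^2=\Lambda_k\Gamma_k(\rho),
$$
*and $\langle x_0,x_j\rangle\ge0$ for all $j\le k$. Consequently,*
$$
W_k^2\ge\frac1{(1-\tau)\Lambda_k\Gamma_k(\rho)}. \tag{17}
$$

*Proof.* Let $e_0,\dots,e_k$ be an orthonormal basis. Set
$$
\psi_{k-1}=\lambda_k,\qquad x_{k-1}=\lambda_ke_0,\qquad v_k=e_0+\sqrt\rho\,e_k,\qquad x_k=-\lambda_k\sqrt\rho\,e_k .
$$
For $j=k-1,\dots,1$, define
$$
D_j=S_j+\rho\lambda_j,\qquad g_j=\frac{\psi_j}{D_j},\qquad \psi_{j-1}=\psi_j+\lambda_jg_j,\qquad c_j=\sqrt{g_j\Big(1+\rho-\frac{S_j}{D_j}\Big)},
$$
$$
v_j=\frac{x_j}{D_j}+c_je_j,\qquad x_{j-1}=x_j+\lambda_jv_j=\frac{\psi_{j-1}}{\psi_j}x_j+\lambda_jc_je_j . \tag{18}
$$
Then $\psi_0=\Gamma_k(\rho)$. For $1\le j<k$, the vector $e_j$ is orthogonal to $x_i$ when $i\ge j$, and to $v_i$ when $i>j$.

We first prove by downward induction that
$$
\|x_j\|^2=S_j\psi_j,\qquad\langle v_i,x_j\rangle=\psi_j,\qquad 0\le j<i\le k. \tag{19}
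$$
This is immediate for $j=k-1$. If it holds for some $j\ge1$, then (18) gives
$$
\langle v_j,x_j\rangle=S_jg_j,\qquad\|v_j\|^2=(1+\rho)g_j. \tag{20}
$$
Hence $\langle v_j,x_{j-1}\rangle=(D_j+\lambda_j)g_j=\psi_{j-1}$. The last expression in (18) gives $\langle v_i,x_{j-1}\rangle=\psi_{j-1}$ for $i>j$, and $\langle x_j,x_{j-1}\rangle=S_j\psi_{j-1}$. Therefore $\|x_{j-1}\|^2=\langle x_j+\lambda_jv_j,x_{j-1}\rangle=S_{j-1}\psi_{j-1}$, which completes the induction.

Repeated use of (18) gives $\langle x_i,x_j\rangle=S_j\psi_i$ for $0\le i\le j<k$. Together with $\langle x_0,x_k\rangle=0$, this proves the assertion about $\langle x_0,x_j\rangle$. Since $\psi_{l-1}/\psi_l\le S_{l-1}/S_l$ for $1\le l<k$, we also get
$$
\langle v_i,x_j\rangle=\frac{S_j\psi_i}{D_i}\le\frac{S_j\psi_i}{S_i}\le\psi_j,\qquad1\le i\le j<k. \tag{21}
$$

Now define
$$
f(x)=\max\{0,\langle v_1,x\rangle,\dots,\langle v_k,x\rangle\}.
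$$
By (19) and (21), $f(x_j)=\psi_j$ for $j<k$. Moreover $f(x_k)=0$, because $\langle v_i,x_k\rangle=0$ for $i<k$ and $\langle v_k,x_k\rangle=-\rho\lambda_k$.

As $f\ge\langle v_j,\cdot\rangle$, we have $v_j\in\partial_{\varepsilon_j}f(x_j)$ with $\varepsilon_j:=f(x_j)-\langle v_j,x_j\rangle$. For $j<k$, (20) gives $\varepsilon_j=\rho\lambda_jg_j=\tau\lambda_j\|v_j\|^2$. Likewise, $\varepsilon_k=\rho\lambda_k=\tau\lambda_k\|v_k\|^2$. Thus (3) holds at every step. Finally, $0<d_0\le\|x_0\|$ gives (17). □

When $\sigma=1$ we have $a=\rho$, so the first bound in (14) is attained for every choice of stepsizes. For a constant stepsize $\lambda$, the construction has $\psi_j=\lambda(k-j+\rho)/(1+\rho)$. Then $\|v_j\|^2=1$ for $j<k$, while $\|v_k\|^2=1+\rho$. Hence, for any $\sigma>0$, the last residual can be the largest of the whole run.

**Corollary 3.2.** *Let $0<\sigma\le1$ and let $\{\lambda_k\}$ be a sequence of positive stepsizes. Then $\sup_k\Lambda_kW_k<\infty$ if and only if (1) holds.*

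*Proof.* By (14), (17) and $\Lambda_k\Gamma_k(a)\ge\lambda_k^2$,
$$
\frac{\Lambda_k}{(1-\tau)\Gamma_k(\rho)}\le\Lambda_k^2W_k^2\le\frac{\Lambda_k}{(1-\tau)^2\Gamma_k(a)}.
$$
Put $r_j=\lambda_j/S_j$. Dividing the product for $\Gamma_k(0)$ by that for $\Gamma_k(\alpha)$ gives
$$
\frac{\Lambda_k}{\Gamma_k(\alpha)}=\prod_{j=1}^{k-1}\Big(1+\frac{\alpha r_j^2}{1+(1+\alpha)r_j}\Big).
$$
For $\alpha=a$, this is at most $\exp(a\sum_jr_j^2)$, so (1) is sufficient.

Conversely, suppose that the product for $\alpha=\rho$ is at most $K$ for all $k$. Then $\sum_j\rho r_j^2/(1+(1+\rho)r_j)\le K$. Since $\rho>0$, each summand tends to infinity with $r_j$. Thus $r_j\le\bar r$ for some $\bar r$ independent of $j$ and $k$, and $\sum_jr_j^2\le K(1+(1+\rho)\bar r)/\rho$. □

Condition (1) holds if the stepsizes are nondecreasing or lie in a compact subset of $(0,\infty)$, since then $r_j=\mathcal O(1/(k-j))$. It fails if $\lambda_{k-1}/\lambda_k$ is unbounded. No such condition is needed for the exact method or for the best-iterate bound of [6].

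**Corollary 3.3.** *Let $\lambda_k=\lambda$ for all $k$.*

*a) If $0\le\sigma\le1$, then*
$$
\frac89\,C(\sigma)\le\frac2{2-\sigma}\le\liminf_{k\to\infty}\lambda kW_k\le\sup_k\lambda kW_k\le C(\sigma).
$$

*b) If $1\le\sigma<2$, then $\lim_{k\to\infty}\lambda kW_k=C(\sigma)$.*

*Proof.* The upper bounds on $W_k$ come from Corollary 2.8. Since $\Gamma_k(\rho)=\lambda(k+\rho)/(1+\rho)$, the run in Theorem 3.1 satisfies
$$
\frac{\|v_k\|}{\|x_0\|}=\frac{1+\rho}{\lambda\sqrt{k(k+\rho)}} .
$$
This proves a), because $1+\rho=2/(2-\sigma)$ and $C(\sigma)(2-\sigma)/2\le(1+\sigma)(2-\sigma)/2\le9/8$.

For b), we put one more iteration in front of that run. Let
$$
\mu=\frac1\tau+\frac1k,\qquad v_0=-\frac\mu\lambda x_0,\qquad x_{-1}=x_0+\lambda v_0,\qquad\tilde f=\max\{f,\langle v_0,\cdot\rangle\}.
$$
Since $\langle x_0,x_j\rangle\ge0$, the function $\tilde f\ge f$ agrees with $f$ at $0,x_0,\dots,x_k$. So $0$ minimizes $\tilde f$, and the original iterations remain valid for $\tilde f$.

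The new iteration is also valid. Indeed, $v_0\in\partial_{\varepsilon_0}\tilde f(x_0)$ with
$$
\varepsilon_0=f(x_0)-\langle v_0,x_0\rangle=\Big(\frac1k+\mu\Big)\frac{\|x_0\|^2}\lambda\le\tau\mu^2\frac{\|x_0\|^2}\lambda=\tau\lambda\|v_0\|^2,
$$
where we used $\tau\mu^2=\mu+\tau\mu/k$ and $\tau\mu\ge1$. Since $\|x_{-1}\|=(1/\rho+1/k)\|x_0\|$, it follows that
$$
W_{k+1}\ge\frac{1+\rho}{(1/\rho+1/k)\,\lambda\sqrt{k(k+\rho)}} .
$$
Letting $k\to\infty$ and noting that $\rho(1+\rho)=C(\sigma)$ proves b). □

The range $\sigma<2$ cannot be enlarged. For $f(x)=x^2/\lambda$ on $\mathbb R$, the sequence $x_k=(-1)^k$ satisfies (3) with $\sigma=2$, $\lambda_k=\lambda$ and $\varepsilon_k=4/\lambda$, while $|v_k|=2/\lambda$ for all $k$.

## 4 Application: Forward-backward splitting with backtracking

This section applies Theorem 2.7 to problem (2) with $f=p+h$. Besides O.2, we assume:

S.1) $h:\mathcal X\to(-\infty,\infty]$ is proper, closed and convex;

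S.2) $p:\mathcal X\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, where $L>0$.

The following method does not use $L$.

**Algorithm I (Forward-backward splitting with backtracking):**

0) Take $x_0\in\mathcal X$, $\sigma\in(0,2)$, $\beta\in(0,1)$ and $\bar\lambda>0$, and put $k=1$;

1) let $\lambda_k$ be the largest number in $\{\bar\lambda,\beta\bar\lambda,\beta^2\bar\lambda,\dots\}$ for which
$$
\begin{aligned}
x_k&=(I+\lambda_k\partial h)^{-1}\big(x_{k-1}-\lambda_k\nabla p(x_{k-1})\big),\\
\varepsilon_k&=p(x_k)-p(x_{k-1})-\langle\nabla p(x_{k-1}),x_k-x_{k-1}\rangle
\end{aligned}
$$
satisfy $2\lambda_k\varepsilon_k\le\sigma\|x_k-x_{k-1}\|^2$;

2) increase $k$ by one and return to step 1.

**end**

For $h=0$, this is gradient descent with Armijo's rule [1] and sufficient-decrease constant $1-\sigma/2$, which can be any number in $(0,1)$. The accepted stepsizes may vary and may exceed $2/L$, so the usual argument through a fixed nonexpansive map does not apply. The observation that this stepsize test fits the framework is from [6, Section 3].

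**Corollary 4.1.** *Let $\underline\lambda=\min\{\bar\lambda,\beta\sigma/L\}$. For the iterates of Algorithm I, put $v_k=(x_{k-1}-x_k)/\lambda_k$ and $u_k=v_k+\nabla p(x_k)-\nabla p(x_{k-1})$. Then, for every $k\in\mathbb N$,*
$$
u_k\in\partial f(x_k),\qquad\frac{\|u_k\|}{1+L\bar\lambda}\le\|v_k\|\le C(\sigma)\frac{\bar\lambda\,d_0}{\underline\lambda^2\,k}.
$$

*Proof.* By S.2, $0\le\varepsilon_k\le L\|x_k-x_{k-1}\|^2/2$. So every trial stepsize not exceeding $\sigma/L$ is accepted, and $\underline\lambda\le\lambda_k\le\bar\lambda$.

Step 1 gives $v_k-\nabla p(x_{k-1})\in\partial h(x_k)$, and convexity gives $\nabla p(x_{k-1})\in\partial_{\varepsilon_k}p(x_k)$. Hence $u_k\in\partial f(x_k)$ and (3) holds.

The first inequality follows from $\|u_k-v_k\|\le L\lambda_k\|v_k\|$. The second follows from Theorem 2.7, because $(\lambda_k+a\bar\lambda)/\lambda_k\le(1+a)\bar\lambda/\underline\lambda$, $\lambda_1\ge\underline\lambda$ and $\Lambda_k\ge k\underline\lambda$. □

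## 5 Concluding Remarks

For constant stepsizes, our results determine the order of the worst-case last residual for every $\sigma<2$. They determine its asymptotic constant for $\sigma=0$ and for $1\le\sigma<2$. For $0<\sigma<1$ we have not found the exact constant, and Corollary 3.3 locates it only within a factor $9/8$.

The characterization (1) is proved for $0<\sigma\le1$. For $\sigma>1$, Theorem 2.7 gives a sufficient condition, namely that the stepsizes lie in a compact subset of $(0,\infty)$. Finally, the instances of Section 3 have dimension growing with $k$, so smaller constants may hold in a fixed dimension.

## A Proof of Lemma 2.5

Since $\lambda_i\le S_{i-1}$, we have $T_j\ge(2-\sigma)S_j>0$. We prove the other inequality by downward induction on $j$, and may assume that $f(z)<\infty$.

For $j=k-1$, we have $T_{k-1}=(2-\sigma)\lambda_k$, and (5) gives
$$
f(x_k)-f(z)\le\langle v_k,x_{k-1}-z\rangle-(1-\tau)\lambda_k\|v_k\|^2\le\frac{\|x_{k-1}-z\|^2}{2T_{k-1}} .
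$$

Suppose that the inequality holds for some $j\ge1$ and all $z$. Write
$$
\lambda=\lambda_j,\qquad v=v_j,\qquad q=x_j-z,\qquad t=T_{j-1},\qquad w=t-(1-\sigma)\lambda .
$$
From $t\ge(2-\sigma)S_{j-1}$ we get $t\ge w\ge S_{j-1}>\lambda$. Hence
$$
T_j=t-2\lambda+\frac{\sigma\lambda^2}{S_{j-1}}\ge t-2\lambda+\frac{\sigma\lambda^2}w=\frac{(w-\lambda)(t-\lambda)}w>0 .
$$
Apply the induction hypothesis at the point $z+(\lambda/w)q$, which lies on the segment from $z$ to $x_j$. Using convexity, the bound $f(x_j)-f(z)\le\langle v,q\rangle+\tau\lambda\|v\|^2$ from (5), and the lower bound on $T_j$, we obtain
$$
\begin{aligned}
2\big(f(x_k)-f(z)\big)&\le\frac\lambda w\big(2\langle v,q\rangle+\sigma\lambda\|v\|^2\big)+\frac{w-\lambda}{w(t-\lambda)}\|q\|^2\\
&=\frac{\|q+\lambda v\|^2}t-\frac{(1-\sigma)\lambda^2}{tw(t-\lambda)}\,\|q-(t-\lambda)v\|^2 .
\end{aligned}
$$
The equality follows by comparing the coefficients of $\|q\|^2$, $\langle v,q\rangle$ and $\|v\|^2$. Since $\sigma\le1$ and $q+\lambda v=x_{j-1}-z$, the inequality holds for $j-1$. □
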